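\documentclass[amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Carnevale-Hines scheme with a doubly logarithmic number of self-events\\ for linear integrate-and-fire models with arbitrary decay times}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The event-based scheme of Carnevale and Hines approaches the next spike of an integrate-and-fire neuron by Newton steps. Van Elburg and van Ooyen proved that these steps never pass the threshold crossing if excitation rises instantaneously and decays faster than inhibition. We give an explicit step with the same guarantee for every linear subthreshold dynamics with real negative eigenvalues, and we bound the work it needs. In exact arithmetic, a neuron with $n$ state variables generates $O(n^4[n\log 2n+\log\log(3V/\epsilon)])$ self-events before it fires or is certified to stay silent until its next input. Here $\epsilon$ is the voltage tolerance and $V\geq1$ bounds the distance of the membrane potential to threshold. The bound does not otherwise depend on the time constants or synaptic weights, and it covers trajectories that touch or narrowly miss the threshold. We also prove two lower bounds for memoryless rules that never pass the crossing. Algebraic rules need order $\log(1/\epsilon)$ self-events in the worst case over the time constants. Rules that also use exponentials and logarithms, and do not depend on $\epsilon$, need order $\log\log(1/\epsilon)$. Our step belongs to the latter class, within which its dependence on the tolerance is therefore optimal.
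\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
A neuron collects synaptic currents on its membrane and answers with a spike once the membrane potential has risen far enough. The integrate-and-fire model, which goes back to Lapicque \cite{Lapicque}, reduces this to a linear circuit, a threshold and a reset. Between inputs the circuit can be solved exactly. The difficulty in simulating it lies in finding the first time at which the solution reaches threshold, or in establishing that there is no such time.

Carnevale and Hines \cite{HC,CH} let the neuron send an event to itself at the time predicted by a Newton step, and repeat the prediction when this self-event arrives. This is correct as long as the prediction is never late. They proved this for one ordering of the membrane and synaptic time constants. Van Elburg and van Ooyen \cite{EO} showed that it suffices for every excitatory current, modeled as a single exponential, to decay faster than every inhibitory current. That condition excludes NMDA-like currents, which rise gradually and outlast fast inhibition. They suggested a quadratic extrapolation for such currents, and left both its general validity and the efficiency of the scheme open.

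Several other methods handle more general currents. Brette \cite{Brette} reduces the problem to polynomial root finding when the time constants are commensurable, with a degree that depends on their ratios. D'Haene et al.\ \cite{DHaene} simulate neurons with any number of unconstrained synaptic time constants by refining early estimates of the firing time. Cessac, Rochel and Vi\'eville \cite{CRV} iterate lower bounds on the firing time for conductance-based models and study their convergence numerically. Krishnan et al.\ \cite{Krishnan} detect crossings within a time step by propagating the threshold backward. Avoiding missed spikes for unconstrained time constants is therefore not new in itself. What these works do not provide, to our knowledge, is a bound on the work that is uniform over time constants and states.

The closest quantitative results concern polynomials. A doubly logarithmic dependence on the precision was obtained by Renegar \cite{Renegar}, together with a lower bound for arithmetic algorithms, and for sparse polynomials by Rojas and Ye \cite{RY} and Sagraloff \cite{Sagraloff}. For a polynomial of degree $d$ with $k$ nonzero $\tau$-bit integer coefficients, Sagraloff isolates the real roots with $O(k^3\log(d\tau)\log d)$ arithmetic operations and refines the simple ones to width $\epsilon$ with $O(k^2[\log(d\tau)+\log\log(1/\epsilon)]\log d)$ more. These bounds depend on the degree and the coefficients, which for a neuron means on the time constants and the weights. Unlike these authors we count an exponential or a logarithm as one operation, since every evaluation of the neuron requires exponentials.

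Our aim is a scheme that accepts arbitrary decay times and needs a number of self-events that is polynomial in the number of state variables, doubly logarithmic in the tolerance, and uniform in the time constants. The analysis has four stages. We first define the model and the step. We then describe the physical situations that the step must handle. Next we extend the Carnevale-Hines lemma to cascades of any length and use it to prove the upper bound, Theorem~\ref{thm:main}. Finally we prove the lower bounds for memoryless rules, Theorem~\ref{thm:lower}.

\section{Model and integration scheme}
\label{sec:model}

\subsection{Linear integrate-and-fire model with arbitrary decay times}
The membrane potential $m$ is scaled so that rest is at $0$ and threshold at $1$. In the model of \cite{EO}, written with rates $k=1/\tau$, the dynamics between events is
\begin{equation}
m'=-k_mm+\sum_\nu a_{e_\nu}e_\nu+\sum_\mu a_{i_\mu}i_\mu,\qquad
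e_\nu'=-k_{e_\nu}e_\nu,\qquad
j_\mu'=-k_{j_\mu}j_\mu,\qquad
i_\mu'=-k_{i_\mu}i_\mu+a_{j_\mu}j_\mu .
\label{eq:old}
\end{equation}
The constants $a$ are positive, the excitatory variables $e_\nu$ are nonnegative, and the inhibitory variables $i_\mu,j_\mu$ are nonpositive. We allow any system
\begin{equation}
\mathbf{x}'=M\mathbf{x}+\mathbf{c},\qquad \mathbf{x}\in\mathbb{R}^n,\qquad m=x_1,
\label{eq:model}
\end{equation}
with constant $\mathbf c$ and a constant real matrix $M$ whose eigenvalues are real and negative. Eigenvalues may coincide, and no signs are prescribed for the state. This includes equation~(\ref{eq:old}) with arbitrary time constants, double exponential or alpha-shaped excitation, spike-triggered adaptation currents and a constant injected current.

Let time $0$ be the time of the last input or reset, with $m(0)<1$. We work with the gap $g=1-m$, continued to all real times by equation~(\ref{eq:model}), and put
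\begin{equation}
T=\inf\{t>0: g(t)=0\}\in(0,\infty],\qquad V=\max\Big(1,\sup_{0\leq t<T}g(t)\Big).
\end{equation}
Thus $T$ is the threshold passage time, and $V=1$ if the potential does not fall below rest.

List the eigenvalues with multiplicity as $-k_0,\dots,-k_{n-1}$, where $k_0\geq\dots\geq k_{n-1}>0$, and put $k_n=\dots=k_{2n}=0$. To a smooth function $f$ we attach the cascade
\begin{equation}
f_0=f,\qquad f_{r+1}=f_r'+k_rf_r ,
\label{eq:cascade}
\end{equation}
which removes the modes one at a time, fastest first. By the Cayley-Hamilton theorem $g_{n+1}=0$. Let $E$ be the space of functions with $f_{2n+1}=0$. It is closed under differentiation and translation, and contains $g$ and all polynomials of degree at most $n$. For $f\in E$ and $L>0$ we define
\begin{equation}
|f|_L=\sum_{r=0}^{2n}|f_r(0)|\prod_{i<r}\min(L,1/k_i),\qquad 1/0=\infty .
\label{eq:norm}
\end{equation}
We also use, for $a,u\geq0$,
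\begin{equation}
\psi_a(u)=\int_0^ue^{av}\,dv,\qquad\text{which satisfies}\qquad ue^{au/2}\leq\psi_a(u)\leq ue^{au}.
\label{eq:psi}
\end{equation}
Its inverse is $\psi_a^{-1}(y)=a^{-1}\log(1+ay)$, or $y$ if $a=0$. The ratio $\psi_a(u)/u$ is nondecreasing.

\subsection{Integration scheme}
Fix a tolerance $0<\epsilon<1$. We keep the event cycle of Carnevale and Hines. The neuron is first evaluated at time $0$. At an evaluation time $t$ it fires if $g(t)<\epsilon$. Otherwise it computes a step $h$ from its present state. If $h$ is finite it schedules a self-event, that is, a new evaluation, at $t+h$. If $h=\infty$ it waits for input. An input or a reset cancels any pending self-event and restarts the cycle. We call a step \emph{safe} if $g>0$ on $[t,t+h)$.

The original step is $-g/g'$ if $g'<0$ and $\infty$ otherwise. We replace it by
\begin{equation}
h=\max(h_1,h_2,h_3),
\label{eq:step}
\end{equation}
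with the following three estimates.

\emph{Sign estimate.} For every $r\leq n$ with $g_r(t)<0$, let $s$ be the largest index below $r$ with $g_s(t)>0$. It exists because $g_0(t)>0$. With $j=r-s$ and $d=k_s-k_r$, both depending on $r$, put
\begin{equation}
y_r=\frac12\left(\frac{g_s(t)}{|g_r(t)|}\right)^{1/j},\qquad h_1=\min_{r:\,g_r(t)<0}\psi_{2d/j}^{-1}(y_r).
\label{eq:h1}
\end{equation}
If no $g_r(t)$ is negative, then $h=h_1=\infty$ and nothing more is computed.

\emph{Plateau estimate.} Put $L=(2n+2)h_1$. We take $h_2=L$ if $|g(t+\cdot)-g(t)|_L<g(t)$, and $h_2=0$ otherwise.

\emph{Corrected Newton estimate.} If $g'(t)\geq0$, take $h_3=0$. Otherwise choose $p\in\{1,\dots,n\}$ so that $1/p$ is nearest to $1-g(t)g''(t)/g'(t)^2$, taking the smaller $p$ in a tie, and put
\begin{equation}
L=-p\,\frac{g(t)}{g'(t)},\qquad P(u)=g(t)\Big(1-\frac uL\Big)^p,\qquad
\eta=\frac{|g(t+\cdot)-P|_L}{g(t)},\qquad h_3=L\,(1-\eta^{1/p}).
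\label{eq:h3}
\end{equation}

The numbers $g_r(t)$, $g'(t)$ and $g''(t)$ are affine functions of the state, with coefficients that are computed once per model. The numbers $P_r(0)$ are obtained by applying equation~(\ref{eq:cascade}) to a vector of at most $n+1$ coefficients. One step therefore costs $O(n^2)$ arithmetic operations and comparisons, and $O(n)$ exponentials and logarithms. It depends neither on $\epsilon$ nor on earlier evaluations.

The estimates have classical ancestors. Setting each negative coefficient against a positive one with weight $2^{-j}$ is the device behind the polynomial root bounds of Kioustelidis \cite{Kioustelidis} and Hong \cite{Hong}. Multiplying the Newton step by an estimated multiplicity is due to Schr\"oder \cite{Schroeder}, and certified steps of this kind are used for clusters of polynomial roots in \cite{SM}.

\section{Threshold passage is decided after a doubly logarithmic number of self-events}
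\label{sec:upper}

\begin{theorem}
\label{thm:main}
Consider any model (\ref{eq:model}) with real negative eigenvalues, any initial state with $m(0)<1$ and any $0<\epsilon<1$. In exact arithmetic every step (\ref{eq:step}) is safe. In the absence of new input, the scheme fires or returns $h=\infty$ after at most
\begin{equation}
C\,n^4\Big(n\log 2n+\log\log\frac{3V}{\epsilon}\Big)
\label{eq:bound}
\end{equation}
self-events, where $C$ is an absolute constant. The same bound holds for any safe steps at least as long as (\ref{eq:step}).
\end{theorem}

In particular $h=\infty$ is returned only if $T=\infty$. If $T<\infty$, the neuron fires between the first time at which $m\geq1-\epsilon$ and the time $T$. As in the original scheme, a trajectory that comes within $\epsilon$ of threshold without reaching it may also produce a spike.

The proof has three parts. We show that the step is safe, that it covers a fixed fraction of the time to the next zero in the cascade, and that the approach to such a zero accelerates. A description of the underlying physics comes first. It is not used in the proof.

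\subsection{What makes Newton iteration fail or slow down? A physical analysis}
Newton iteration can be late when fading inhibition uncovers excitation, as explained in \cite{EO}. Suppose that $k_e<k_i$ for some pair of synapses in equation~(\ref{eq:old}). Start at rest with only these two currents present, with amplitudes $a$ and $-a$. Then $m'(0)=0$, so no self-event is scheduled, but
\begin{equation}
m(t)=a\int_0^te^{-k_m(t-u)}\big(e^{-k_eu}-e^{-k_iu}\big)\,du
\end{equation}
reaches threshold for large $a$. To admit such time constants the step itself has to change. The cascade (\ref{eq:cascade}) strips off fast modes and so exposes the currents that they hide. The sign estimate uses this information.

A safe step can still be slow. If a slow current holds the potential near threshold, the gap closes exponentially and Newton steps have nearly constant length. The logarithm in $h_1$ deals with this. If the trajectory nearly touches threshold, the gap behaves like $(b-t)^p$ with $p\geq2$, and a Newton step covers only the fraction $1/p$ of the remaining time. This is the purpose of $h_3$. Finally, a variable in the cascade can change sign while the potential hardly moves, and $h_2$ carries the scheme across such a moment.

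\subsection{A Carnevale-Hines lemma for cascades of any length}
For real $\mu_0\leq\dots\leq\mu_N$ define
\begin{equation}
\Phi_0(u)=e^{\mu_0u},\qquad \Phi_{r+1}(u)=\int_0^ue^{\mu_{r+1}v}\,\Phi_r(u-v)\,dv .
\end{equation}
Up to normalization and a change of variable, these are the generalized Bernstein functions of Hirschman and Widder \cite{HW}. Writing out the convolutions gives
\begin{equation}
\Phi_r(u)=u^r\int e^{u(\sigma_0\mu_0+\dots+\sigma_r\mu_r)}\,d\sigma ,
\label{eq:simplex}
\end{equation}
where the integral is over the simplex $\sigma_i\geq0$, $\sum\sigma_i=1$, with total mass $1/r!$. The function $\Phi_1$ is a double exponential, and its monotonicity in the rates is the generalized Carnevale-Hines lemma of \cite{EO}. We need to compare cascades of different lengths, and in both directions.

\begin{lemma}
\label{lem:CH}
Write $D=d/du$. The following hold for $u>0$.

(a) If $\prod_{i=0}^N(D-\mu_i)f=0$, then $f=\sum_{r=0}^Na_r\Phi_r$, where $a_r=\big(\prod_{i<r}(D-\mu_i)f\big)(0)$.

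(b) The function $e^{-\mu_ru}\Phi_r(u)$ is nondecreasing. If $\mu_0\geq0$, then $r!\,\Phi_r(u)/u^r$ is nondecreasing and lies between $1$ and $e^{\mu_ru}$.

(c) With $d=\mu_{r+1}-\mu_r$,
\begin{equation}
\psi_d\Big(\frac{u}{r+1}\Big)\leq\frac{\Phi_{r+1}(u)}{\Phi_r(u)}\leq\psi_d(u).
\end{equation}
\end{lemma}

\begin{proof}
Part (a) follows by applying variation of constants to one factor at a time. Put $F(u)=e^{-\mu_ru}\Phi_r(u)$. This is constant for $r=0$, and otherwise $F'=e^{-\mu_ru}\Phi_{r-1}>0$. The rest of (b) is read off from equation~(\ref{eq:simplex}).

That equation also shows that $F(u)/u^r$ is nonincreasing. Hence $(1-v/u)^r\leq F(u-v)/F(u)\leq1$ for $0\leq v<u$. Since
\begin{equation}
\frac{\Phi_{r+1}(u)}{\Phi_r(u)}=\int_0^ue^{dv}\,\frac{F(u-v)}{F(u)}\,dv ,
\end{equation}
the upper bound in (c) follows. For the lower bound, the weight $(1-v/u)^r$ lies in $[0,1]$ and has integral $u/(r+1)$. As $e^{dv}$ is nondecreasing, its integral against this weight is at least its integral over $[0,u/(r+1)]$.
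\end{proof}

We write $\phi_r$ for the functions $\Phi_r$ belonging to $\mu_r=-k_r$. Part (a) gives
\begin{equation}
f(t+u)=\sum_{r=0}^{2n}f_r(t)\,\phi_r(u)\qquad(f\in E).
\label{eq:forward}
\end{equation}

The next lemma shows that $|f|_L$ measures the size of $f$ uniformly in the rates. It rests on an inequality of Borwein and Erd\'elyi \cite{BE}: if $f(u)=c_0+\sum_{i=1}^Nc_ie^{\lambda_iu}$ with real $c_i$ and $\lambda_i$, then
\begin{equation}
|f'(u)|\leq\frac{2N}{\rho}\max_{|v-u|\leq\rho}|f(v)|\qquad(\rho>0).
\label{eq:BE}
\end{equation}
(Their constant is $2N-1$.) Every $f\in E$ is a locally uniform limit, together with its derivative, of such sums with $N=2n$, obtained by separating repeated rates. So inequality~(\ref{eq:BE}) holds on $E$ with the factor $4n/\rho$.

\begin{lemma}
\label{lem:norm}
Let $K=(4n)^{6n}$ and $f\in E$. Then $\max_{[0,L]}|f|\leq|f|_L$. If $L\leq4n\delta$, then also $|f|_L\leq K\max_{[-\delta,\delta]}|f|$.
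\end{lemma}

\begin{proof}
The function $\phi_r$ is the convolution of $e^{-k_ru}\leq1$ with the functions $e^{-k_iu}$, $i<r$, whose integrals over $[0,L]$ are at most $\min(L,1/k_i)$. The first claim now follows from equation~(\ref{eq:forward}).

For the second, let $B_r$ be the maximum of $|f_r(u)|$ over $|u|\leq\delta(1-r/(2n))$. Inequality~(\ref{eq:BE}) with $\rho=\delta/(2n)$ gives $B_{r+1}\leq(8n^2/\delta+k_r)B_r$. Moreover $\min(L,1/k_r)(8n^2/\delta+k_r)\leq33n^3$. Therefore $|f|_L\leq2(33n^3)^{2n}B_0\leq KB_0$.
\end{proof}

\subsection{The step never passes the threshold crossing}
\label{sec:safe}
Consider $h_1$, and let $r,s,j,d$ be as in equation~(\ref{eq:h1}). For $0<u<h_1$, Lemma~\ref{lem:CH}(c) and the inequalities~(\ref{eq:psi}) give
\begin{equation}
\frac{\phi_r(u)}{\phi_s(u)}\leq\prod_{i=s}^{r-1}\psi_{k_i-k_{i+1}}(u)\leq u^je^{du}\leq\psi_{2d/j}(u)^j\leq y_r^{\,j}.
\end{equation}
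This says that $|g_r(t)|\phi_r(u)\leq2^{-j}g_s(t)\phi_s(u)$. The negative terms attached to a given $s$ have distinct values $j\geq1$, so together they are strictly smaller in magnitude than $g_s(t)\phi_s(u)$. Equation~(\ref{eq:forward}) then gives $g(t+u)>0$. If there are no negative terms, it gives $g(t+u)>0$ for all $u\geq0$.

The estimate $h_2$ is safe by the first part of Lemma~\ref{lem:norm}. The same part shows that, for $0\leq u<h_3$,
\begin{equation}
g(t+u)\geq g(t)\big[(1-u/L)^p-\eta\big]>0 .
\end{equation}
All three estimates are safe, and hence so is their maximum.

\subsection{The step covers a fixed fraction of the time to the next breakpoint}
Call a positive time a \emph{breakpoint} if it is a zero of some $g_r$ that does not vanish identically. The function $g_r$ solves a linear equation of order $n+1-r$ with real characteristic roots. By Rolle's theorem it has at most $n-r$ zeros unless it vanishes identically. There are thus at most $n(n+1)/2$ breakpoints, and $T$ is one of them if it is finite.

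\begin{lemma}
\label{lem:progress}
If $t\geq0$, $g(t)>0$ and $(t,t+L)$ contains no breakpoint, then $h_1\geq L/(2n+2)$.
\end{lemma}

\begin{proof}
Shift time so that $t=0$. Put $w_r(u)=e^{k_ru}g_r(u)$, so that $w_r'=e^{(k_r-k_{r+1})u}w_{r+1}$. We claim that
\begin{equation}
|w_r(u)|/(L-u)^{n-r}\quad\text{is nondecreasing on }[0,L)\qquad(0\leq r\leq n).
\label{eq:mono}
\end{equation}
We use downward induction on $r$. If $g_{r+1}\equiv0$, which is the case for $r=n$, then $w_r$ is constant and the claim holds. Otherwise neither $w_r$ nor $w_r'$ vanishes on $(0,L)$, so $|w_r|$ is monotone. If it increases, the claim is clear. Suppose it decreases. By the induction hypothesis and $k_r\geq k_{r+1}$, the function $|w_r'(u)|/(L-u)^{n-r-1}$ is nondecreasing. Hence
\begin{equation}
|w_r(u)|\geq\int_u^L|w_r'(v)|\,dv\geq|w_r'(u)|\,\frac{L-u}{n-r}.
\end{equation}
This says that the function in (\ref{eq:mono}) has a nonnegative logarithmic derivative, which proves the claim.

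Now take $r$ with $g_r(0)<0$, and $s,j,d$ as in equation~(\ref{eq:h1}). Put $v_i(u)=-e^{k_su}g_i(u)$ for $s\leq i\leq r$. On $[0,L)$ we have
\begin{equation}
v_r(u)\geq|g_r(0)|\,e^{du}(1-u/L)^{n-r},\qquad v_i'=(k_s-k_i)v_i+v_{i+1}\quad(s\leq i<r).
\end{equation}
For $s<i<r$ the choice of $s$ gives $v_i(0)\geq0$. By downward induction these $v_i$ are nonnegative and satisfy $v_i'\geq v_{i+1}$. Also $v_s'=v_{s+1}$, $v_s(0)=-g_s(0)$ and $v_s(L)\leq0$. Integrating $j$ times yields
\begin{equation}
g_s(0)\geq\int_0^L\frac{(L-u)^{j-1}}{(j-1)!}\,v_r(u)\,du
\geq|g_r(0)|\,\frac{L^{j-1}}{(j-1)!}\int_0^L\Big(1-\frac uL\Big)^{n-s-1}e^{du}\,du .
\end{equation}
Put $\lambda=L/(n+1)$. The weight $(1-u/L)^{n-s-1}$ has mass $L/(n-s)\geq L/n$ and mean $L/(n-s+1)\geq\lambda$. By Jensen's inequality the last integral is at least $(L/n)e^{d\lambda}$. Since $n\,(j-1)!\leq n^j$, we obtain $g_s(0)/|g_r(0)|\geq\lambda^je^{d\lambda}$. Therefore
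\begin{equation}
y_r\geq\tfrac12\lambda\,e^{d\lambda/j}\geq\psi_{2d/j}(\lambda/2).
\end{equation}
This holds for every $r$ in the minimum (\ref{eq:h1}), so $h_1\geq\lambda/2$.
\end{proof}

\subsection{Movement toward a breakpoint accelerates}
\label{sec:count}
We now count the evaluations at which a self-event is scheduled, and call these \emph{active}. It suffices to bound the size of an arbitrary finite set of them. Put
\begin{equation}
Q=K^4,\qquad \Lambda=\log(3V/\epsilon)>1 .
\end{equation}
All implied constants below are absolute.

At an active time $t$ we have $g(t)\geq\epsilon$, $t<T$ and $h_1<\infty$. By Lemma~\ref{lem:progress} there is a breakpoint after $t$. Let $b\leq T$ be the first one. We fix $b$, consider only the active evaluations belonging to it, and label them by their distance $\delta=b-t$. By the same lemma each step multiplies this distance by at most $1-1/(2n+2)$. Consequently
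\begin{equation}
\text{at most}\quad1+(2n+2)\log(\delta_2/\delta_1)\quad\text{evaluations have}\quad\delta_1\leq\delta\leq\delta_2 .
\label{eq:crude}
\end{equation}

\emph{Step 1: one term dominates.} We look backward from $b$ and argue as with a Newton polygon. Put $G(u)=g(b-u)$ and $\mu_r=k_{n-r}$, so that $0=\mu_0\leq\dots\leq\mu_n$. By Lemma~\ref{lem:CH}(a),
\begin{equation}
G=\sum_{r=0}^na_r\Phi_r ,
\end{equation}
with coefficients that are not all zero. Put $\Psi_r(u)=\prod_{i<r}\psi_{\mu_{i+1}-\mu_i}(u)$. Assign to each evaluation an index $l$ that maximizes $|a_l|\Psi_l(\delta)$. We fix $l$ as well, and let $\rho$ and $R$ be the smallest and largest distance in the resulting class.

For $n\rho\leq u\leq R$, Lemma~\ref{lem:CH}(c) and the monotonicity of $\psi_a(u)/u$ give
\begin{equation}
\frac{\Phi_r(u)}{\Phi_l(u)}\leq\Big(\frac uR\Big)^{r-l}\frac{\Psi_r(R)}{\Psi_l(R)}\quad(r>l),\qquad
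\frac{\Phi_r(u)}{\Phi_l(u)}\leq\Big(\frac{n\rho}u\Big)^{l-r}\frac{\Psi_r(\rho)}{\Psi_l(\rho)}\quad(r<l).
\end{equation}
The index $l$ is maximizing at both $\rho$ and $R$. Summing two geometric series, we find
\begin{equation}
\sum_{r\neq l}|a_r|\Phi_r(u)\leq2\Big(\frac uR+\frac{n\rho}u\Big)|a_l|\Phi_l(u)\qquad(2n\rho\leq u\leq R/2).
\label{eq:dominant}
\end{equation}

Set aside the evaluations of the class with $\delta>b/2$, $\delta<Q\rho$ or $\delta>R/Q$. By (\ref{eq:crude}) there are $O(n\log Q)$ of them. For any other evaluation, the factor in front of $|a_l|\Phi_l(u)$ in (\ref{eq:dominant}) is at most $6n/Q\leq1/2$ at $u=\delta$ and $u=2\delta$. Since $G(\delta)>0$, it follows that $a_l>0$ and
\begin{equation}
\tfrac12a_l\Phi_l(u)\leq G(u)\leq\tfrac32a_l\Phi_l(u)\qquad(u=\delta,\,2\delta).
\label{eq:twosided}
\end{equation}

\emph{Step 2: the exponential phase is short.} For these evaluations $G(2\delta)\leq V$, because $0\leq b-2\delta<T$. By (\ref{eq:twosided}) and Lemma~\ref{lem:CH}(b),
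\begin{equation}
\frac V\epsilon\geq\frac{G(2\delta)}{G(\delta)}\geq\frac13e^{\mu_l\delta},
\end{equation}
so $\mu_l\delta\leq\Lambda$. Set aside also the evaluations with $\mu_l\delta>1/Q$. By (\ref{eq:crude}) there are $O(n\log(Q\Lambda))$ of them.

We call the remaining evaluations \emph{regular}. If there are any, let $\delta_-$ and $\delta_+$ be their smallest and largest distance. For a regular $\delta$ put
\begin{equation}
\omega=\max(\delta/\delta_+,\,\delta_-/\delta)\leq1 .
\end{equation}
Because $\delta_-$ and $\delta_+$ are themselves regular, each of $\delta/R$, $\rho/\delta$ and $\mu_l\delta$ is at most $\omega/Q$.

\emph{Step 3: at a regular evaluation the gap is close to a power.} Put $A=a_l\delta^l/l!$ and let $0\leq u\leq2\delta$. Lemma~\ref{lem:CH}(b) gives
\begin{equation}
0\leq a_l\Phi_l(u)-A(u/\delta)^l\leq2^lA\,(e^{2\mu_l\delta}-1)\leq2^{l+2}A\omega/Q,\qquad a_l\Phi_l(2\delta)\leq2^{l+1}A .
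\end{equation}
All $\Phi_r$ are nondecreasing. By (\ref{eq:dominant}) at $2\delta$, the terms with $r\neq l$ therefore contribute at most $(6n\omega/Q)\,2^{l+1}A$. The total error is at most $16n2^nA\omega/Q\leq KA\omega/Q$. In forward time this reads
\begin{equation}
\max_{|u|\leq\delta}\big|g(t+u)-A(1-u/\delta)^l\big|\leq\zeta A,\qquad \zeta=\omega/K^3 .
\label{eq:power}
\end{equation}
In particular $g(t)\geq A/2$.

\emph{Step 4: the case $l=0$.} If $h_1\geq\delta$, the step reaches $b$. Otherwise $L=(2n+2)h_1$ satisfies $\delta\leq L\leq4n\delta$, the lower bound coming from Lemma~\ref{lem:progress}. Lemma~\ref{lem:norm} and (\ref{eq:power}) give
\begin{equation}
|g(t+\cdot)-g(t)|_L\leq2K\zeta A<g(t).
\end{equation}
So $h_2=L\geq\delta$, and again the step reaches $b$. No later evaluation belongs to $b$, so the class has at most one regular evaluation.

\emph{Step 5: the case $l\geq1$.} The difference in (\ref{eq:power}) belongs to $E$. Apply inequality~(\ref{eq:BE}) to it once with radius $\delta$, and twice in succession with radius $\delta/2$. This gives
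\begin{equation}
g(t)=A(1+\alpha_0),\qquad-\delta g'(t)=A(l+\alpha_1),\qquad\delta^2g''(t)=A\big(l(l-1)+\alpha_2\big),
\end{equation}
with $|\alpha_0|\leq\zeta$, $|\alpha_1|\leq4n\zeta$ and $|\alpha_2|\leq64n^2\zeta$. Hence $g'(t)<0$, and $1-gg''/g'^2$ differs from $1/l$ by at most $80n^2\zeta<1/(2n^2)$. The scheme therefore selects $p=l$.

The length in equation~(\ref{eq:h3}) is then $L=\delta(1+\alpha_0)/(1+\alpha_1/l)$, so both $|L/\delta-1|$ and $|\delta/L-1|$ are at most $6n\zeta$. For $|u|\leq\delta$ the numbers $1-u/L$ and $1-u/\delta$ have magnitude at most $3$ and differ by at most $6n\zeta$. Together with (\ref{eq:power}) this gives
\begin{equation}
\max_{|u|\leq\delta}|g(t+u)-P(u)|\leq\zeta A\,\big(1+3^l+6nl\,3^{l-1}\big)\leq\tfrac12K\zeta A .
\end{equation}
By Lemma~\ref{lem:norm} we get $\eta\leq K^2\zeta=\omega/K$. Since $K^{1/n}\geq4096$,
\begin{equation}
\delta-h\leq|\delta-L|+L\eta^{1/l}\leq3\delta\,(\omega/K)^{1/n}\leq e^{-1}\omega^{1/n}\delta .
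\label{eq:contraction}
\end{equation}

Put $Z=\log(\delta_+/\delta_-)$ and $z=\log(\delta_+/\delta)\in[0,Z]$, so that $\omega=e^{-\min(z,Z-z)}$. By (\ref{eq:contraction}), the value $\tilde z$ at the next regular evaluation satisfies
\begin{equation}
\tilde z\geq z+1+\min(z,Z-z)/n .
\end{equation}
While $z\leq Z/2$, the quantity $n+z$ is multiplied by at least $1+1/n$ each time. Afterwards $n+Z-z$ is multiplied by at most $1-1/n$. Both quantities lie in $[n,n+Z]$, so there are $O(1+n\log(1+Z))$ regular evaluations.

It remains to bound $Z$. As $l\geq1$, the ratio $\Phi_l(u)/u$ is nondecreasing. Hence (\ref{eq:twosided}) gives
\begin{equation}
\frac V\epsilon\geq\frac{G(\delta_+)}{G(\delta_-)}\geq\frac{\delta_+}{3\delta_-},
\end{equation}
which means that $Z\leq\Lambda$.

\subsection{Summary}
Section~\ref{sec:safe} shows that every step is safe. Section~\ref{sec:count} shows that each pair $(b,l)$ accounts for $O(n\log Q+n\log\Lambda)$ self-events. There are at most $n(n+1)^2/2$ such pairs, and $\log Q=24n\log4n$. This gives the bound~(\ref{eq:bound}). The count used only that the steps are safe and no shorter than (\ref{eq:step}), so Theorem~\ref{thm:main} is proved. \hfill$\square$

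\section{Memoryless closed-form steps cannot improve on the double logarithm}
\label{sec:lower}
A \emph{memoryless rule} computes the step from the present state and the model parameters, and possibly from $\epsilon$. We call it \emph{algebraic} if it is a finite branching program that uses real constants, arithmetic operations, comparisons and real roots of polynomials, and returns a value in $[0,\infty]$. The Newton step and quadratic extrapolation are examples. We call it \emph{elementary} if it may also use $\exp$ and $\log$. For each $n$, the step~(\ref{eq:step}) is an elementary rule that does not depend on $\epsilon$.

A single excitatory synapse suffices for both lower bounds:
\begin{equation}
m'=-m+I,\qquad I'=-\kappa I,\qquad I\geq0,\quad\kappa>0 .
\label{eq:simple}
\end{equation}
This model lies within the range covered by \cite{EO}. A rule is called safe if its step is safe in every state with $m<1$.

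\begin{theorem}
\label{thm:lower}
(a) Take an algebraic rule in $(m,I,\kappa,\epsilon)$ that is safe for the model~(\ref{eq:simple}). There is a $c>0$ such that, for all small $\epsilon$, the scheme with $\kappa=\epsilon^2$, $m(0)=0$ and $I(0)=1+3\epsilon$ needs at least $c\log(1/\epsilon)$ self-events.

(b) Take an elementary rule in $(m,I)$, independent of $\epsilon$, that is safe for the model~(\ref{eq:simple}) with $\kappa=1$. There are a $c>0$ and an initial state from which, for all small $\epsilon$, the scheme needs at least $c\log\log(1/\epsilon)$ self-events.

In both cases $V=1$.
\end{theorem}

\subsection{Algebraic steps need a logarithmic number of self-events}
\begin{proof}[Proof of (a)]
Let $\epsilon\leq1/10$ and $\kappa=\epsilon^2$. Let $S_\epsilon$ be the set of states with $0\leq m<1$ and $1+2\epsilon\leq I\leq1+3\epsilon$. Starting in $S_\epsilon$, the current falls by less than $\epsilon$ during the time $\log(2/\epsilon)$. Without a reset, the potential at the end of that time would be at least $(1+\epsilon)(1-\epsilon/2)>1$. Thus $T\leq\log(2/\epsilon)$ on $S_\epsilon$.

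Let $H(\epsilon)$ be the supremum of the step over $S_\epsilon$. Safety gives $H(\epsilon)\leq\log(2/\epsilon)$. By the Tarski-Seidenberg theorem $H$ is semialgebraic, so as $\epsilon\to0$ it is either zero or asymptotic to a constant times a rational power of $\epsilon$. The logarithmic bound excludes negative powers. Hence $H(\epsilon)\leq H_0$ for some constant $H_0>0$ and all small $\epsilon$.

The trajectory in the statement stays in $S_\epsilon$ until $T$, and satisfies $m(t)\leq1+3\epsilon-e^{-t}$. The firing condition $m>1-\epsilon$ thus requires $t>\log(1/(4\epsilon))$. Reaching such a time takes at least $H_0^{-1}\log(1/(4\epsilon))$ steps.
\end{proof}

\subsection{Elementary steps need a doubly logarithmic number of self-events}
We consider germs of functions of $\gamma$ as $\gamma\to0^+$. The \emph{elementary germs} form the smallest real closed field of germs that contains $\mathbb{R}(\gamma)$ and is closed under $\exp$ and under $\log$ of positive elements. A germ is \emph{moderate} if it is $O(\gamma^{-q})$ for some $q$, and \emph{flat} if it is $O(\gamma^q)$ for every $q$. We use three published results.

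\begin{enumerate}
\item[(F1)] The real field with exponentiation is o-minimal \cite{Wilkie}: every subset of $\mathbb R$ that is first-order definable from real constants, arithmetic, order and $\exp$ is a finite union of points and intervals.
\item[(F2)] The elementary germs contain a subfield $\mathcal K\supseteq\mathbb{R}(\gamma)$ with the following properties. All its elements are moderate. It contains $e^f$ whenever $f\in\mathcal K$ tends to $0$. Every moderate elementary germ differs from an element of $\mathcal K$ by a flat germ. This is Theorem~3.2 of Kuhlmann and Kuhlmann \cite{KK}, applied with $x=1/\gamma$, with $\mathcal F$ consisting of restricted $\exp$ and $\log$ and their derivatives, and with the convex valuation whose ring is the moderate germs.
\item[(F3)] The Lambert function, defined by $W(z)e^{W(z)}=z$, is not an elementary function in the sense of Liouville \cite{BCDJ}.
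\end{enumerate}

The use of residue fields, as in (F2), to rule out close elementary approximations comes from work on a problem of Hardy \cite{DMM,KK}.

\begin{proof}[Proof of (b)]
Consider states with $2<I<3$ and gap $\gamma=1-m\in(0,1/3)$. From such a state the potential is $m(u)=(1-\gamma+Iu)e^{-u}$, which exceeds $1$ at $u=1/2$. Until the passage time $T(I,\gamma)$ we therefore have
\begin{equation}
m'\geq2e^{-1/2}-1>1/5,
\label{eq:slope}
\end{equation}
and so $T(I,\gamma)\leq5\gamma$. Let $\Delta(I,\gamma)=T(I,\gamma)-h(I,\gamma)$ be the time left after one step. It is nonnegative by safety, and it is definable in the sense of (F1).

We first show that $\Delta(I,\cdot)$ is not flat for any $I$. Fix $I$ and suppose that it is flat. By (F1) each comparison in the program has a constant outcome for small $\gamma$, so $h(I,\cdot)$ is a bounded elementary germ. By (F2) there is an $f\in\mathcal K$ with $f-h$ flat. Then $f-T$ is flat and $f\to0$. The germ
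\begin{equation}
(1-\gamma+If)\,e^{-f}-1
\end{equation}
belongs to $\mathcal K$. It is also flat, because it vanishes when $f$ is replaced by $T$. The inverse of a nonzero flat germ is not moderate, so this germ is zero.

Near $u=\gamma=0$ the equation $m(u)=1$ has a unique solution $u$, by the implicit function theorem. Hence $f=T$, and $T(I,\cdot)$ is elementary on some interval. Solving $m(T)=1$, however, gives
\begin{equation}
W(z)=-T-\frac{1-\gamma}I,\qquad z=-\frac1Ie^{-(1-\gamma)/I}.
\end{equation}
Since $\gamma=1+I\log(-Iz)$, this would make $W$ elementary, contrary to (F3).

By (F1), $\Delta(I,\gamma)-\gamma^q$ has a constant sign for small $\gamma$. So for every $I\in(2,3)$ there is an integer $q\geq5$ such that
\begin{equation}
\Delta(I,\gamma)\geq\gamma^q\qquad\text{for all }0<\gamma<1/q .
\label{eq:finiteorder}
\end{equation}
Some $q$ serves infinitely many $I$. The set of these $I$ is definable, so it contains an open interval $J$.

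Start with $I$ at the midpoint of $J$, and with a gap $\gamma_0<1/q$ so small that the current stays in $J$ until threshold passage. The gaps $\gamma_i$ at successive evaluations do not increase. By (\ref{eq:slope}) and (\ref{eq:finiteorder}) they satisfy $\gamma_{i+1}\geq\gamma_i^q/5\geq\gamma_i^{q+1}$. Thus $\gamma_N<\epsilon$ requires
\begin{equation}
N>\frac{\log\log(1/\epsilon)-\log\log(1/\gamma_0)}{\log(q+1)},
\end{equation}
which proves the claim.
\end{proof}

\section{Discussion}
\label{sec:discussion}
With the step~(\ref{eq:step}), the event cycle of Carnevale and Hines is correct for every linear neuron with real negative eigenvalues. This covers the combination of AMPA, GABA and NMDA-like currents, without magnesium block, that was left open in \cite{EO}, and it needs no ordering of their time constants. Where the condition of \cite{EO} does hold, the Newton step may be added to the maximum in equation~(\ref{eq:step}). The step is then never shorter than the original one, and the bound~(\ref{eq:bound}) still applies.

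For fixed $n$ and $V$, the number of self-events between two inputs or resets is $O(\log\log(1/\epsilon))$ as $\epsilon\to0$. Widely separated time constants, nearly equal time constants and large currents that cancel each other do not affect this bound. By Theorem~\ref{thm:lower}(a), no safe memoryless algebraic rule achieves it uniformly in the time constants, even for one excitatory synapse. By Theorem~\ref{thm:lower}(b), no safe memoryless elementary rule independent of $\epsilon$ improves on its order.

The results are statements about exact arithmetic. We have not analyzed rounding errors or measured running times, and we do not claim that the power of $n$ in (\ref{eq:bound}) is optimal. The lower bounds do not cover rules that remember earlier evaluations. Complex eigenvalues, which arise in resonating neurons, are excluded because the cascade can then change sign infinitely often. Conductance-based synapses are excluded because the gap no longer solves a linear equation with constant coefficients. Whether a uniform doubly logarithmic bound holds for conductance-based models remains open.

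\end{document}
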